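\documentclass[11pt,reqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\def\b{\mathbb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\diag}{diag}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Bessel convolutions on matrix cones:\\
An elementary classification of the automorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\"osler's Bessel hypergroups live on the cones of positive semidefinite
$q\times q$-matrices over $\b F=\b R,\b C,\b H$ and depend on an index
$\mu>d(q-1/2)$, where $d=\dim_{\b R}\b F$. Voit determined their automorphisms
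for $\b F=\b R,\b C$. We give a short proof of his theorem for all these $q$
and $\mu$. A supporting hyperplane and a minimum principle show that an
automorphism becomes linear when the matrices are squared, and the rest is
linear algebra. The proof works directly with the convolution formula and
needs neither Bessel functions nor harmonic analysis on hypergroups. It also
covers $\b F=\b H$, where the description conjectured in Voit's preprint holds
for $q\ne2$ and has to be enlarged by the transposition for $q=2$.
\end{abstract}

\section{Introduction}

Let $\b F$ be one of $\b R,\b C,\b H$, with real dimension $d$, and let $\Pi_q$
be the cone of positive semidefinite $q\times q$-matrices over $\b F$. For
every real $\mu>d(q-1/2)$, R\"osler \cite{R} constructed a commutative
hypergroup $X_{q,\mu}$ on $\Pi_q$ whose characters are Bessel functions of
matrix argument. Voit \cite{V} studied the algebraic structure of these
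hypergroups, his main result being the classification of their automorphisms
over $\b R$ and $\b C$. The aim of this note is a simple proof of that result.

It helps to look at rank one first. For $q=1$ one obtains the Bessel--Kingman
hypergroups on $[0,\infty[$ of \cite{K}. The product $\delta_r*\delta_s$ is
here the distribution of the length of the sum of two independent, isotropic
random vectors of lengths $r$ and $s$, continued to non-integer dimensions.
Its support is $[|r-s|,r+s]$. An automorphism has to respect the right
endpoint, so it is additive, and hence a dilation. This case goes back to
Zeuner; see \cite[Lemma 4.10]{V}.

In higher rank the dilations are replaced by the maps
\[
T_a(r):=\sqrt{ar^2a^*}\qquad(a\in GL(q,\b F)),
\]
which are in general not additive. We also need the transposition $\tau$,
which on Hermitian matrices is the same as conjugation of all entries. The
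classification \cite[Theorems 4.8 and 4.9]{V} reads as follows.

\begin{theorem}[Voit]\label{main}
Let $q\ge1$ and $\mu>d(q-1/2)$.
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] If $\b F=\b R$, then
$\Aut(X_{q,\mu})=\{T_a:\ a\in GL(q,\b R)\}$.
\item[\rm(2)] If $\b F=\b C$, then
$\Aut(X_{q,\mu})=\{T_a,\ \tau\circ T_a:\ a\in GL(q,\b C)\}$.
\end{enumerate}
\end{theorem}

The proof in \cite{V}, which is the only one we know of, passes through eleven
intermediate statements. It uses the classification of the subhypergroups, the
dual automorphism together with Taylor expansions of Bessel functions,
explicit computations for $q=2$, and a factorization of the unitary group into
$2\times2$-blocks.

We work instead in the coordinate $x=r^2$, in which $T_a$ is linear. There the
product of the point measures at $x$ and $y$ has mean $x+y$. Consequently each
coordinate $f$ of an automorphism has mean $f(x)+f(y)$ under this product. The
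main step is to subtract a linear function from a multiple of $f$ in such a
way that the difference is nonnegative and has enough zeros. The mean value
property then spreads these zeros over the whole cone, so $f$ is linear. It
remains to find the linear bijections of the cone, which we do entry by entry.
The argument treats all ranks together, and all we take from the theory of
$X_{q,\mu}$ is the formula that defines its convolution. With little extra
work it gives the quaternionic case, which was left as a conjecture at the end
of Section 4 of \cite{V}; see Theorem \ref{quat}. Numbered statements and the
conjecture are quoted from the arXiv version of \cite{V}; we have not compared
the journal version.

Several ingredients are known. Lemma \ref{supp} and Proposition \ref{exist}
have counterparts in \cite[Lemma 4.4, Proposition 4.3, Section 6]{V}, and the
first normalization in Lemma \ref{linear} follows \cite[Lemma 4.12]{V}. The
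description of the linear bijections of $\Pi_q$ is classical; see Kadison
\cite{Ka} and Schneider \cite{Sc} for $\b C$, and Orlitzky \cite{O} for a
treatment of $\b H$. Our proof of it follows the familiar pattern of
elementary proofs of Wigner's theorem, cf.\ \cite{SMCS}. Finally, Lemma
\ref{supp} implies that automorphisms preserve the order of the squares. For
$q\ge2$ one could therefore appeal to the description of the order
automorphisms of $\Pi_q$ by Moln\'ar \cite{M} for $\b C$, which rests on a
linearity theorem of Rothaus \cite{Ro}, and by \v Semrl \cite{Se} for $\b R$.
That would only move the difficulty into those theorems. The short convexity
argument of Section 3 takes their place, and none of the results named in this
paragraph is used without proof.

Section 2 recalls the convolution and rewrites it in squared coordinates.
Section 3 shows that homomorphisms are linear, and Section 4 completes the
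proof of Theorem \ref{main}. The quaternions are dealt with in Section 5.

\section{Bessel convolutions on matrix cones}

\subsection{The convolution}

We write $M_q$ for the $q\times q$-matrices over $\b F$, with the real scalar
product $(x|y)=\mathfrak R\tr(x^*y)$, and $H_q$ for the real subspace of
Hermitian matrices. As usual, $x\le y$ means $y-x\in\Pi_q$, and
$[x,y]:=\{z\in H_q:\ x\le z\le y\}$. Let $\Delta(x)$ be the product of the
eigenvalues of $x\in H_q$.

Fix $\mu>d(q-1/2)$. Let $\nu$ be the probability measure on
$D:=\{v\in M_q:\ vv^*\le I\}$ whose Lebesgue density is proportional to
$\Delta(I-vv^*)^{\mu-d(q-1/2)-1}$. The density is positive in the interior of
$D$ and depends only on the singular values of $v$. Hence $\supp\nu=D$, and
$\nu$ is invariant under $v\mapsto wvu$ for unitary $u,w$. For $\b F=\b C$ it
is also invariant under $v\mapsto\bar v$. These are the only properties of
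$\nu$ that we use. By \cite{R}, the formula
\begin{equation}\label{conv}
(\delta_r*\delta_s)(f)=\int_D f\bigl(\sqrt{r^2+s^2+svr+rv^*s}\,\bigr)\,d\nu(v)
\qquad(r,s\in\Pi_q)
\end{equation}
defines a commutative hypergroup $X_{q,\mu}$ on $\Pi_q$ whose involution is
the identity. A continuous map $T:\Pi_q\to\Pi_q$ is a \emph{homomorphism} if
the image measure $T(\delta_r*\delta_s)$ equals $\delta_{T(r)}*\delta_{T(s)}$
for all $r,s$. It is an \emph{automorphism} if it is also a homeomorphism.

\subsection{Squared coordinates}

For $x=r^2$ and $y=s^2$ with $r,s\in\Pi_q$, let $\delta_x\diamond\delta_y$ be
the image of $\nu$ under
\begin{equation}\label{square}
v\longmapsto x+y+svr+rv^*s .
\end{equation}
This is the convolution \eqref{conv} transported by the homeomorphism
$r\mapsto r^2$ of $\Pi_q$. So a continuous map $T$ is a homomorphism if and
only if $L(x):=T(\sqrt x)^2$ satisfies
\begin{equation}\label{hom}
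L(\delta_x\diamond\delta_y)=\delta_{L(x)}\diamond\delta_{L(y)}
\qquad(x,y\in\Pi_q).
\end{equation}
In these coordinates $T_a$ becomes $L_a(x):=axa^*$. For $\b F=\b C$ the map
$\tau$ commutes with squaring and stays as it is.

\begin{lemma}\label{supp}
Let $x,y\in\Pi_q$.
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] The measure $\delta_x\diamond\delta_y$ has mean $x+y$, and this
point lies in its support.
\item[\rm(2)] $\supp(\delta_x\diamond\delta_x)=[0,4x]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The support is the image of $D$ under \eqref{square}. As $0\in D$ and $\nu$ is
invariant under $v\mapsto-v$, we get (1).

For $x=y$ the matrix in \eqref{square} is $r(2I+v+v^*)r$. Here $v+v^*$ lies in
$[-2I,2I]$, and Hermitian $v\in D$ already fill this interval. So the support
is $r[0,4I]r\subset[0,4x]$. Conversely, every $z\in[0,4x]$ vanishes on
$\ker r$. With the pseudo-inverse $r^+$ we thus have $z=r(r^+zr^+)r$ and
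$r^+zr^+\in[0,4I]$.
\end{proof}

\section{Linearity of homomorphisms}

We say that a continuous function $f:\Pi_q\to\b R$ has the \emph{mean value
property} if
\begin{equation}\label{mean}
\int f\,d(\delta_x\diamond\delta_y)=f(x)+f(y)\qquad(x,y\in\Pi_q).
\end{equation}
These functions form a vector space. By Lemma \ref{supp}(1) it contains the
linear functions. The following converse is the key to the classification.

\begin{lemma}\label{key}
If $f$ has the mean value property and $f(4x)=4f(x)$ for all $x\in\Pi_q$, then
$f$ is the restriction of a linear form on $H_q$.
\end{lemma}

\begin{proof}
In the affine space $A:=\{(x,t)\in H_q\times\b R:\ \tr x=1\}$, let $K$ be the
convex hull of the points
\[
p(x):=\frac{(x,f(x))}{\tr x}\qquad(x\in\Pi_q\setminus\{0\}).
\]
Since $p(4x)=p(x)$, it suffices to use the $x$ with $1\le\tr x\le4$, so $K$ is
compact. Among the points $(I/q,t)$ of $K$, let $p_0$ be the one with the
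smallest $t$. It is a boundary point of $K$ in $A$. A supporting hyperplane at
$p_0$ gives a nonzero linear form $(x,t)\mapsto(b|x)+ct$ on $H_q\times\b R$
that is nonnegative on $K$ and vanishes at $p_0$. The function
\[
g(x):=(b|x)+cf(x)
\]
is then nonnegative on $\Pi_q$ and has the mean value property.

Write $p_0$ as a convex combination of $p(x_1),\dots,p(x_m)$ with positive
weights. Then $g(x_j)=0$ for all $j$. Moreover, $I$ is a positive combination
of the $x_j$, so $z:=x_1+\dots+x_m$ is positive definite.

If $g(x)=g(y)=0$, then by \eqref{mean} the continuous function $g\ge0$
vanishes on the support of $\delta_x\diamond\delta_y$. By Lemma \ref{supp},
the zero set of $g$ is therefore closed under addition and contains $[0,4x]$
along with $x$. So it contains the intervals $[0,4nz]$, $n\in\b N$, and these
cover $\Pi_q$. Thus $g=0$. As $\Pi_q$ spans $H_q$ and $(b,c)\ne0$, we must have
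$c\neq0$, and $f(x)=-(b|x)/c$.
\end{proof}

\begin{proposition}\label{lin}
Every continuous map $L:\Pi_q\to\Pi_q$ that satisfies \eqref{hom} is the
restriction of a real-linear map on $H_q$.
\end{proposition}

\begin{proof}
Taking supports in \eqref{hom} with $x=y$, we get $L([0,4x])=[0,4L(x)]$. If
$x\le y$, this gives $[0,4L(x)]\subset[0,4L(y)]$, so $L$ is monotone. It
therefore maps the largest element of $[0,4x]$ to the largest element of the
image, that is, $L(4x)=4L(x)$. Taking means in \eqref{hom}, we get
\[
\int L\,d(\delta_x\diamond\delta_y)=L(x)+L(y).
\]
Lemma \ref{key} now applies to every real coordinate of $L$.
\end{proof}

\section{Automorphisms}

We first check that the maps in Theorem \ref{main} are automorphisms.

\begin{proposition}\label{exist}
The maps $L_a$ with $a\in GL(q,\b F)$ satisfy \eqref{hom}. For $\b F=\b C$, so
does $\tau$.
\end{proposition}

\begin{proof}
Let $r'=T_a(r)$ and $s'=T_a(s)$. By polar decomposition, $ra^*=ur'$ and
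$sa^*=ws'$ with unitary $u,w$. Hence
\[
L_a(r^2+s^2+svr+rv^*s)=r'^2+s'^2+s'v'r'+r'v'^*s'
\quad\text{with }v'=w^*vu,
\]
and $v\mapsto v'$ preserves $\nu$. For $\b F=\b C$, conjugating the entries in
\eqref{square} replaces $r,s,v$ by $\bar r,\bar s,\bar v$, and
$v\mapsto\bar v$ preserves $\nu$.
\end{proof}

We next determine the linear bijections of the cone. A real-linear isometry
$\sigma$ of $\b F$ with $\sigma(1)=1$ commutes with conjugation. It thus acts
on $H_q$ entry by entry, and we write $\sigma$ for this action as well.

\begin{lemma}\label{linear}
Let $L$ be a real-linear map on $H_q$ with $L(\Pi_q)=\Pi_q$. Then
$L=L_a\circ\sigma$ for some $a\in GL(q,\b F)$ and some real-linear isometry
$\sigma$ of $\b F$ with $\sigma(1)=1$. If $q\ge3$, then $\sigma$ is
multiplicative.
\end{lemma}

\begin{proof}
As $\Pi_q$ spans $H_q$, the map $L$ is bijective. So it preserves the interior
of $\Pi_q$ and permutes the extreme rays, which are generated by the rank one
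matrices $\xi\xi^*$ with $\xi\in\b F^q\setminus\{0\}$. Let $e_i$ be the
diagonal matrix units and write $L(e_i)=a_ia_i^*$. The matrix $a$ with columns
$a_i$ is invertible, because $aa^*=L(I)$ is positive definite. After replacing
$L$ by $L_a^{-1}\circ L$, we have $L(e_i)=e_i$ for all $i$.

The linear form $x\mapsto L(x)_{ii}$ is nonnegative on $\Pi_q$, so it equals
$(b|x)$ for some $b\in\Pi_q$. Testing on the $e_j$ shows that $b$ has the same
diagonal as $e_i$, and then $b\ge0$ forces $b=e_i$. Thus $L$ leaves all
diagonal entries unchanged. In particular, the rank one matrix $J$ with all
entries $1$ is mapped to some $\eta\eta^*$ with all $|\eta_i|=1$. Replacing
$L$ by $L_{\diag(\eta)}^{-1}\circ L$ keeps the properties found so far and
gives $L(J)=J$. For $q=1$ we are done.

For $i\ne j$ and $\alpha\in\b F$, let $E_{ij}(\alpha)$ have the entry $\alpha$
at $(i,j)$, the entry $\bar\alpha$ at $(j,i)$, and zeros elsewhere. The matrix
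$|\alpha|^2e_i+e_j+E_{ij}(\alpha)\in\Pi_q$ has rank one. Its image has rank
one and the same diagonal, so it equals $|\alpha|^2e_i+e_j+E_{ij}(\alpha')$
with $|\alpha'|=|\alpha|$. By linearity,
\[
L(x)_{ij}=\sigma_{ij}(x_{ij})\qquad(x\in H_q,\ i\ne j)
\]
with real-linear isometries $\sigma_{ij}$ of $\b F$. They fix $1$ because
$L(J)=J$, and $\sigma_{ji}=\sigma_{ij}$ because $L(x)$ is Hermitian. This
settles $q=2$.

Now let $i,j,k$ be distinct. Every matrix $y=\eta\eta^*$ satisfies
$y_{ij}y_{jk}=y_{jj}y_{ik}$. We apply this to $y=L(\xi\xi^*)$, where
$(\xi_i,\xi_j,\xi_k)=(\alpha,1,\bar\beta)$, and obtain
\[
\sigma_{ij}(\alpha)\,\sigma_{jk}(\beta)=\sigma_{ik}(\alpha\beta)
\qquad(\alpha,\beta\in\b F).
\]
Putting $\beta=1$ and $\alpha=1$ in turn gives
$\sigma_{ij}=\sigma_{ik}=\sigma_{jk}$. So all $\sigma_{ij}$ are one and the
same map $\sigma$, and $\sigma$ is multiplicative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
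The listed maps are automorphisms by Proposition \ref{exist}. Conversely, let
$T$ be an automorphism and $L(x)=T(\sqrt x)^2$. Proposition \ref{lin} and
Lemma \ref{linear} give $L=L_a\circ\sigma$. For $\b F=\b R$, $\sigma$ is the
identity, and $T=T_a$. For $\b F=\b C$, $\sigma$ is the identity or the
conjugation. Accordingly $T=T_a$ or $T=T_a\circ\tau=\tau\circ T_{\bar a}$.
\end{proof}

\begin{remark}
Lemma \ref{supp} also yields the list of subhypergroups in
\cite[Proposition 4.6]{V}. In squared coordinates, a subhypergroup $Z$ is
closed under addition and contains $[0,4x]$ along with $x$. Choose $z\in Z$ of
maximal rank. For $y\in Z$, the identity $\ker(y+z)=\ker y\cap\ker z$ forces
$\ker y\supset\ker z$. Conversely, every $y\in\Pi_q$ with this property
satisfies $y\le nz$ for some $n$. So $Z=\{y\in\Pi_q:\ \ker y\supset\ker z\}$,
and by \eqref{square} all such sets are subhypergroups.
\end{remark}

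\section{The quaternionic case}

Let $\b F=\b H$. The real-linear isometries of $\b H$ that fix $1$ are the
orthogonal maps of the three-dimensional space of pure quaternions. The
rotations among them are the inner automorphisms $\alpha\mapsto c\alpha\bar c$
with $|c|=1$, and these act on $H_q$ as $L_{cI}$. The others are
$\alpha\mapsto c\bar\alpha\bar c$. They reverse products, and so they are not
multiplicative.

The conjecture in \cite{V} states that $\Aut(X_{q,\mu})$ is generated by the
$T_a$ and a certain finite group of automorphisms of $\b H$. As the latter are
inner, this amounts to $\Aut(X_{q,\mu})=\{T_a:\ a\in GL(q,\b H)\}$. We show
that $q=2$ is the only exception.

\begin{theorem}\label{quat}
Let $\b F=\b H$ and $\mu>4q-2$.
\begin{enumerate}\itemsep=-1pt
\item[\rm(1)] If $q\ne2$, then $\Aut(X_{q,\mu})=\{T_a:\ a\in GL(q,\b H)\}$.
\item[\rm(2)] If $q=2$, then
$\Aut(X_{2,\mu})=\{T_a,\ \tau\circ T_a:\ a\in GL(2,\b H)\}$, and $\tau$ is not
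of the form $T_a$.
\end{enumerate}
\end{theorem}

\begin{proof}
The $T_a$ are automorphisms by Proposition \ref{exist}. Let $T$ be any
automorphism and $L(x)=T(\sqrt x)^2$. Proposition \ref{lin} and Lemma
\ref{linear}, applied to $L^{-1}$, give $L^{-1}=L_a\circ\sigma$. For $q=1$,
$\sigma$ acts trivially, and for $q\ge3$ it is inner. This proves (1). For
$q=2$ we find that $L$ has the form $L_b$ or $\tau\circ L_b$. It remains to
examine $\tau$ on $H_2$.

The map $\tau$ is a linear isometry of $H_2$. It preserves $\tr x$ and
$\Delta(x)=x_{11}x_{22}-|x_{12}|^2$, hence the eigenvalues and the cone
$\Pi_2$. Since $x^2=(\tr x)x-\Delta(x)I$, it commutes with squaring, and so
with square roots on $\Pi_2$. By polarization it preserves
$\{x,y\}:=xy+yx$, and thus also $2xyx=\{x,\{x,y\}\}-\{x^2,y\}$.

By \eqref{square}, the Euclidean Fourier transform of
$\delta_x\diamond\delta_y$ at $h\in H_2$ is
\[
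F(x,y,h)=e^{i(h|x+y)}\int_D e^{2i(shr|v)}\,d\nu(v),
\qquad r=\sqrt x,\ s=\sqrt y .
\]
By the invariance of $\nu$, the integral depends only on the singular values
of $shr$, that is, on the eigenvalues of $s(hxh)s$. The preceding paragraph
therefore gives $F(\tau x,\tau y,\tau h)=F(x,y,h)$. As $\tau$ is an isometry,
this says that $\delta_{\tau x}\diamond\delta_{\tau y}$ and
$\tau(\delta_x\diamond\delta_y)$ have the same Fourier transform. So $\tau$
satisfies \eqref{hom} and is an automorphism.

Finally, suppose that $\tau=L_a$. As $\tau$ fixes $e_1$, $e_2$ and $J$, we get
$a=cI$ with $|c|=1$. Then $\bar\alpha=c\alpha\bar c$ for all $\alpha\in\b H$,
which is impossible because conjugation is not multiplicative.
\end{proof}

\end{document}
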